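\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\begin{document}
\title{Worst-Case Throughput of Oldest-Useful Dissemination in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of $N$ nodes in which every arriving packet must be copied to all nodes. Packets arrive, and links get opportunities to transmit, at the epochs of Poisson processes with arbitrary rates. Gopalan and Stolyar showed that the \emph{Oldest-Useful} (OU) discipline can be unstable below the capacity given by the network cuts. We ask what fraction of that capacity OU is guaranteed to sustain.

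If every link has the same capacity in both directions, the worst-case fraction is $\Theta(1/\sqrt N)$. For directed networks with a single source it is $\Theta(\log\log\log N/N)$. In both cases the lower bound holds for every work-conserving discipline, so up to constants none has a worse guarantee than OU. For directed networks with several sources we prove that the worst-case fraction lies between $1/(4N)$ and $O(\log\log\log N/N)$.
\end{abstract}

\section{Introduction}

In blockchains and in live streaming, every node of a network needs every packet, and it needs the older packets first. Gopalan and Stolyar \cite{GS} study the following model of such systems. Packets are created at the nodes, and each directed link may carry one packet at each epoch of its own Poisson process. A packet is \emph{useful} on link $(u,v)$ if $u$ has it and $v$ does not. The \emph{Oldest-Useful} (OU) discipline sends the oldest such packet, and the \emph{Random-Useful} (RU) discipline sends a uniformly chosen one.

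RU is stable whenever every cut of the network has more capacity than the traffic that must cross it. OU is not: in a three-node example of \cite{GS}, it wastes part of a cut by sending the same packet across it twice. That example does not show whether the waste is a minor effect or can consume almost the whole capacity. The question of this paper is: \emph{up to what load is OU stable in every network with $N$ nodes?}

The answer depends on whether links are bidirectional. If they are, the guaranteed load is of order $1/\sqrt N$. With one-way links it is much smaller. For a single source, a load of order $1/N$ can be carried with no pipelining at all, by finishing each packet before starting the next. We show that OU always beats this worst-case bound by a factor of order $\log\log\log N$, and that in some networks it does no better.

\subsection{Related Work}

The closest work is \cite{GS}. Besides the three-node example, it proves that OU has the maximum stability region in symmetric complete systems and in unique-path networks. It does not bound the possible loss. The maximum stability of RU is proved in \cite{MT} for one source and in \cite{GS} for several.

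Paper \cite{GSWV} studies OU on undirected graphs in which each node has unit bandwidth and packets arrive at random nodes. Its bounds are expressed through the graph conductance, rather than the cut condition. Its stability bound rests on a comparison with a system that spreads one packet at a time, and we borrow this comparison in Section~\ref{sec:general}.

Papers \cite{SPLM,SPM} consider single-source broadcast in slotted time when nodes must receive packets in order. They show that this restriction costs nothing in acyclic networks, and give a small cyclic network in which it lowers the capacity. Our single-source results determine the worst-case order of this cost in the Poisson model. The slowness of in-order retrieval in BitTorrent-like systems is analyzed in \cite{PWMC}. Paper \cite{EGP} studies the completion time of centrally scheduled broadcast, whereas in our model each link acts greedily.

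Several of our tools are classical: fluid limits \cite{RS,Dai}, the counting of chains of Poisson points \cite{Ham}, and the estimation of a minimum spanning forest by counting components \cite{Fr}. In the fluid limit we follow the nodes that lag most, much as \cite{GS} follows its critical links.

\subsection{Contributions of This Paper}

The load $\rho$, defined in \eqref{eq:load}, is normalized so that the cut condition reads $\rho<1$.
\begin{enumerate}
\item In a bidirectional network with any number of sources, every work-conserving discipline is stable if $\rho<1/(50\sqrt N)$. On a wheel network, OU is unstable if $\rho>4/\sqrt{N-1}$.
\item In a directed network with a single source and large $N$, every work-conserving discipline is stable up to a load of order $\log\log\log N/N$. We construct networks in which OU is unstable above a load of the same order.
\item In a directed network with any number of sources, OU is stable if $\rho<1/(4N)$. By item 2 this is optimal up to a factor $O(\log\log\log N)$. We do not close this last gap.
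\end{enumerate}

\subsection{Outline of the Rest of the Paper}

Section~\ref{sec:model} defines the model and an auxiliary height process. Sections~\ref{sec:bi}, \ref{sec:single} and~\ref{sec:general} treat bidirectional, single-source and general networks, respectively. Section~\ref{sec:concl} concludes. Appendix~\ref{app} proves the main lemma of Section~\ref{sec:single}.

\section{Model}\label{sec:model}

\subsection{Model Definition}

The model is that of \cite{GS}. There is a set $V$ of $N\ge2$ nodes. Packets arrive at node $u$ at rate $\lambda_u\ge0$, and link $(u,v)$ has communication epochs at rate $c_{uv}\ge 0$, its capacity. All these processes are independent and Poisson. At an epoch of $(u,v)$, one useful packet may be copied from $u$ to $v$. A packet departs once all nodes have it.

A discipline is \emph{work-conserving} if it sends a useful packet whenever the link has one. The choice of packet may be random and may depend on the whole current state $X(t)$, which lists the packets in order of age together with the nodes that have them. Thus $X(t)$ is a countable Markov chain. The system is \emph{stable} if this chain, on the states reachable from the empty state, is positive recurrent.

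Write $\lambda(S)=\sum_{u\in S}\lambda_u$, $\Lambda=\lambda(V)>0$ and $c(S,S')=\sum_{u\in S,v\in S'}c_{uv}$. The \emph{load} is
\begin{equation}\label{eq:load}
\rho=\max\Big\{\frac{\lambda(S)}{c(S,V\setminus S)}:\ S\subsetneq V,\ \lambda(S)>0\Big\}.
\end{equation}
The cut condition $\rho<1$ is necessary for stability under any discipline.

\begin{definition}
A network is \emph{bidirectional} if $c_{uv}=c_{vu}$ for all $u,v$. It is \emph{single-source} if $\lambda_s>0$ for just one node $s$.
\end{definition}

Let $D_v(t)$ be the number of packets that node $v$ lacks at time $t$, and put $\|X(t)\|=\max_vD_v(t)$. Only finitely many states have norm below a given bound. Let $Z(t)$ be the total number of arrivals in $(0,t]$. Let $G_v(t)$ be the number of packets that $v$ acquires in $(0,t]$, including its own arrivals. Then
\begin{equation}\label{eq:balance}
D_v(t)=D_v(0)+Z(t)-G_v(t).
\end{equation}

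\subsection{Height Process of a Single-Source Network}

For a network with single source $s$, the \emph{height process} has $h_s\equiv\infty$ and $h_v(0)=0$ for $v\ne s$. At an epoch of $(u,v)$, the height $h_v$ increases by one if $h_u>h_v$. Equivalently,
\[
h_v\leftarrow\max\{h_v,\min\{h_v+1,h_u\}\}.
\]
This update is monotone in $h$ and commutes with adding a constant to all heights. Put $\bar h(t)=\max_{v\neq s}h_v(t)$, and let $\tau_m$ be the first time at which all heights are at least $m$.

\begin{lemma}\label{lem:height}
Consider a single-source network.

(i) If $\Lambda\,\E\tau_m<m$ for some $m$, then every work-conserving discipline is stable.

(ii) If $\Lambda t>\E\bar h(t)$ for some $t$, then OU is unstable.
\end{lemma}

\begin{proof}
(i) Let $\|X(0)\|=d\ge m$ and $K_v(t)=d-D_v(0)+G_v(t)$. Then $K_v\ge0$ and $K_s\ge m$. If $K_u>K_v$, then $D_u<D_v$ by \eqref{eq:balance}, so $(u,v)$ has a useful packet. Induction over the epochs gives $K_v\ge\min\{h_v,m\}$. Hence $\|X(\tau_m)\|\le d-m+Z(\tau_m)$.

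Outside a finite set of states, the norm therefore has drift at most $\Lambda\E\tau_m-m<0$ over a stopping time of fixed finite mean. Stability follows from Foster's criterion (see \cite{FK}).

(ii) Start from the empty state. Under OU, node $v$ has exactly the first $G_v$ packets, so $(u,v)$ transmits only if $G_u>G_v$. By induction, $G_v\le h_v$. Raising all heights to $\bar h$ at times $t,2t,\dots$ shows that $\bar h(kt)$ is at most a sum of $k$ independent copies of $\bar h(t)$. The strong law of large numbers and \eqref{eq:balance} give $D_v\to\infty$ a.s.\ for $v\ne s$.
\end{proof}

\subsection{Discussion of the Model Assumptions}

The proof of Lemma~\ref{lem:height}(ii) uses only that nodes receive packets in order of arrival. Both of our instability examples therefore apply to every discipline with this property. These examples use links of unequal capacities. All our results use the assumption that the epochs are Poisson.

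\subsection{Basic Notation}

Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute. We call $u$ the \emph{tail} of link $(u,v)$ and of its epochs. A link is \emph{busy} if it has a useful packet.

\section{Bidirectional Networks Stability Results}\label{sec:bi}

\begin{theorem}\label{th:bi}
(i) A bidirectional network with arbitrary arrival rates is stable under every work-conserving discipline if $\rho<1/(50\sqrt N)$.

(ii) For every $N\ge4$ there is a bidirectional single-source network with $N$ nodes in which OU is unstable whenever $\rho>4/\sqrt{N-1}$.
\end{theorem}

\subsection{Oldest-Useful Instability on a Wheel}

We prove (ii). Put $n=N-1$ nodes on a cycle whose links have capacity $1$. Join the source to each of them by a link of capacity $1/n$. All links are bidirectional. The minimum cut is $1$, so $\rho=\Lambda$.

A \emph{source epoch} is a pair $(v,t)$ such that $t$ is an epoch of $(s,v)$. Say that $(v',t')$ is reachable from $(v,t)$ if one can travel from $v$ to $v'$ during $(t,t']$, crossing cycle links only at their epochs. A \emph{chain} is a sequence of source epochs, each reachable from the previous one. A source epoch adds one to a height, while a cycle link never lifts a node above the tail of that link. By induction, $\bar h(t)\ge\ell$ implies that there is a chain of length $\ell$ in $[0,t]$.

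The nodes reachable from a given node within time $\tau$ form an arc of mean size at most $1+2\tau$. Reachability events in disjoint time intervals are independent. For any $\theta>0$, the expected number of chains of length $\ell$ is therefore at most
\[
t\int_{\tau_1+\dots+\tau_{\ell-1}\le t}\ \prod_{i=1}^{\ell-1}\frac{1+2\tau_i}{n}\,d\tau_i
\ \le\ te^{\theta t}\Big(\frac1{n\theta}+\frac2{n\theta^2}\Big)^{\ell-1}.
\]
For $\theta=4/\sqrt n$, the expression in parentheses is less than $1/e$. Summing over $\ell$ gives $\E\bar h(t)\le\theta t+\log t+O(1)$ for $t\ge1$. Lemma~\ref{lem:height}(ii) with large $t$ proves Theorem~\ref{th:bi}(ii).

\subsection{Stability of Work-Conserving Disciplines}

We prove (i). Rescale time so that the minimum of $c(S,V\setminus S)$ over $\emptyset\ne S\subsetneq V$ is $1$. One side of a minimum cut receives at least half of the arrivals, so $\Lambda\le2\rho<1/(25\sqrt N)$.

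\subsubsection{Proof Highlights}

Consider a set of nodes that lag far behind the others. If the busy links leading to these nodes have total capacity above $\sqrt N$, an average node in the set acquires packets at rate at least $1/\sqrt N$. Otherwise, the set splits into $O(\sqrt N)$ groups, each consisting of nodes that hold identical packets and can reach one another in time $\sqrt N$. A single packet entering a group then advances the whole group. In both cases a suitable average of the $G_v$ grows at rate of order $1/\sqrt N$.

\subsubsection{Progress of a Lagging Set}

\begin{lemma}\label{lem:block}
There is a constant $J$, depending on the network, such that every set $\emptyset\ne A\subsetneq V$ carries a probability vector $\alpha^A$ with the following property. If every link from $V\setminus A$ to $A$ has at least $J$ useful packets at time $0$, then
\[
\E\sum_{v\in A}\alpha_v^A\,G_v(8\sqrt N)\ge\frac8{25}.
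\]
\end{lemma}

\begin{proof}
Call the links from $V\setminus A$ to $A$ \emph{entering}. Put $\nu_v=c(V\setminus A,\{v\})/c(V\setminus A,A)$ for $v\in A$. The denominator is at least $1$. Let $R(t)$ be the total capacity of the busy links $(u,v)$ with $v\in A$.

\emph{Step 1.} Suppose that at some time, which we call $0$ in this step, all entering links are busy and $R\le\sqrt N$. Call an edge $\{u,v\}\subseteq A$ \emph{level} if $u$ and $v$ have the same packets at this time. Mark a node $v\in A$ at the first epoch of an entering link into $v$, or of a level link into $v$ from a marked node.

As long as the entering links stay busy, every marked node has acquired a packet since time $0$. Indeed, suppose that $u$ marks $v$ over a level link. The packet acquired by $u$ was missing at $v$ at time $0$. So either $v$ has already acquired it, or the link is busy and transmits. We claim that
\begin{equation}\label{eq:marked}
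\E\,\nu(\text{nodes marked by time }7\sqrt N)\ge1/2.
\end{equation}

A level edge is used for marking in at most one direction, and both directions have the same capacity. By the memoryless property, the marking times are therefore distributed as $\min_{a\in A}\{\xi_a+\mathrm{dist}(a,v)\}$, $v\in A$. Here $\xi_a$ is exponential with rate $c(V\setminus A,\{a\})\ge\nu_a$, each level edge has an exponential length with rate $c_{uv}$, and all these variables are independent.

Every edge that meets $A$ and is not level is busy in some direction ending in $A$. Such edges have total capacity at most $R$. Now partition $A$ into $k$ parts. Each part has boundary capacity at least $1$, so the level edges between different parts have total capacity at least
\[
k/2-R\ge(k-k_0)/2,\qquad k_0=\lceil2\sqrt N\rceil.
\]
Let $k(\tau)$ be the number of components of $A$ formed by the level edges of length at most $\tau$. As $\tau$ increases, $k(\tau)$ stays at a value $k>k_0$ for a mean time of at most $2/(k-k_0)$. Run Kruskal's algorithm until at most $k_0$ trees remain. The resulting forest has total length $L=\int_0^\infty(k(\tau)-k_0)^+d\tau$, so $\E L\le2N$.

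Walk around each tree, using each edge twice, and cut the walk into segments of length at most $\sqrt N$. Assign each node to one segment that contains it. This partitions $A$ into $K$ groups of diameter at most $\sqrt N$, where
\[
\E K\le k_0+2\E L/\sqrt N\le7\sqrt N.
\]
A group is entirely marked by time $7\sqrt N$ if one of its nodes has $\xi_a\le6\sqrt N$. For a group of $\nu$-mass $p$, this fails with probability at most $e^{-6p\sqrt N}$. Since $pe^{-6p\sqrt N}\le1/(6e\sqrt N)$, the expected unmarked mass is at most $7/(6e)<1/2$. This proves \eqref{eq:marked}.

\emph{Step 2.} Choose $J$ so that the probability $\delta$ of at least $J$ link epochs in $[0,8\sqrt N]$ is at most $1/75$. Outside this event, the entering links stay busy throughout the interval. Let $\theta$ be the first time at which $R\le\sqrt N$. Since $R$ is the rate of transmissions to nodes of $A$,
\[
\E\frac1{|A|}\sum_{v\in A}G_v(8\sqrt N)\ge\frac1N\,\E\int_0^{\sqrt N}R(t)\,dt\ge\pr\{\theta>\sqrt N\}.
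\]
Applying Step 1 at time $\theta$ gives
\[
\E\sum_{v\in A}\nu_vG_v(8\sqrt N)\ge\tfrac12\big(\pr\{\theta\le\sqrt N\}-\delta\big)-\delta.
\]
With $\alpha^A_v=\frac1{3|A|}+\frac23\nu_v$, the expectation in the lemma is at least $1/3-\delta\ge8/25$.
\end{proof}

\subsubsection{Stability of Fluid Limits}

By the fluid limit criterion \cite{RS,Dai}, it suffices to find $t_*$ such that $\E\|X^r(rt_*)\|/r\to0$ for any sequence of processes with $\|X^r(0)\|=r\to\infty$.

Let $D_{av}$ count the packets with source $a$ that $v$ lacks. The increments of $D_v$, $D_{av}$ and $G_v$ are bounded by the number of Poisson events. This gives uniform integrability after scaling space and time by $r$. It also shows that, a.s., every subsequence has a further subsequence along which the scaled processes converge, uniformly on compact sets, to Lipschitz functions $d_v$, $d_{av}$, $g_v$. By \eqref{eq:balance}, $d_v'=\Lambda-g_v'$.

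Divide unscaled time into blocks of length $8\sqrt N$. Let $Y_k^A$ be the increment of $\sum_v\alpha_v^AG_v$ over block $k$. Subtracting from $Y^A_k$ its conditional mean at the start of the block gives martingale differences with bounded second moments. By Doob's inequality, their scaled partial sums tend to zero in probability, uniformly on compact sets. Passing to a subsequence first, we may assume that this holds a.s.\ for all $A$.

Put $d=\max_vd_v$. Consider a time $t$ at which all these functions are differentiable and $d(t)>0$. Let $A_0$ be the set of nodes attaining the maximum. Choose a source $a$ with $\max_{v\in A_0}d_{av}(t)>0$, and let $A\subseteq A_0$ be the set of nodes attaining this second maximum. Then $a\notin A$.

For $u\notin A$ and $v\in A$, either $d_v(t)>d_u(t)$ or $d_{av}(t)>d_{au}(t)$. The number of useful packets on $(u,v)$ is at least $\max\{D_v-D_u,D_{av}-D_{au}\}$. So for large $r$, Lemma~\ref{lem:block} applies to $A$ in every block of a short scaled interval after $t$. It follows that $\sum_v\alpha_v^Ag_v'(t)\ge1/(25\sqrt N)$. Since $d_v'(t)=d'(t)$ for all $v\in A_0$,
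\[
d'(t)\le\Lambda-1/(25\sqrt N)<0.
\]
Hence all fluid limits vanish after a common time $t_*$. This proves Theorem~\ref{th:bi}(i).

\section{Single-Source Networks Stability Results}\label{sec:single}

\begin{theorem}\label{th:single}
There are absolute constants $N_0$ and $C$ such that the following holds for $N\ge N_0$.

(i) A single-source network with $N=n+1$ nodes is stable under every work-conserving discipline if
\[
\rho<\frac{\lfloor\log\log\log n\rfloor}{11n}.
\]

(ii) There is a single-source network with $N$ nodes in which OU is unstable whenever $\rho>C\log\log\log N/N$.
\end{theorem}

\subsection{Oldest-Useful Instability in a Layered Network}

We prove (ii). The source will spread its capacity over a wide layer of nodes, which mostly receive the same packets. A few of these nodes run ahead by chance. Further wide layers prevent their lead from being passed on, and a long path delays the sharing of whatever does get through.

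\subsubsection{The Network}

Fix a large absolute constant $Y$ and let $n$ be large. Define $y_1,\dots,y_P$ by
\[
y_P=\tfrac18\log n,\qquad y_{p+1}=y_p^{5/4},\qquad Y\le y_1<Y^{5/4}.
\]
Then $P=O(\log\log\log n)$. Put $m=P+40$. The network consists of the following layers, in this order:
\begin{enumerate}
\item the source;
\item an \emph{entrance} layer of $\lceil12e^{y_1}n\rceil$ nodes;
\item for each $p=1,\dots,P-1$, a \emph{stage} of $R_p=\lceil4y_p^{1/4}\rceil$ layers with $\lceil n/y_p^2\rceil$ nodes each;
\item an \emph{exit} layer of $n$ nodes;
\item a \emph{path} of at least $2n+1$ one-node layers, the last of which is the \emph{hub}.
\end{enumerate}
We call the layers in items 2--4 \emph{wide}. Consecutive layers of sizes $k'$ and $k$ are joined by all forward links, each of capacity $1/(k'k)$. The hub has a link of capacity $1$ to every other node.

The sum $\sum_py_p^{-7/4}$ is bounded, so the wide layers have $O(n)$ nodes. We can therefore take $n$ to be of order $N$, and choose the path length so that there are exactly $N$ nodes.

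The forward links carry a unit flow from the source to the hub. Every proper subset containing the hub has an outgoing link of capacity $1$. So the minimum cut separating the source from another node is $1$, and $\rho=\Lambda$. By Lemma~\ref{lem:height}(ii), it suffices to prove that
\begin{equation}\label{eq:goal}
\E\bar h(n^2)\le(m+2)n.
\end{equation}

\subsubsection{A Comparison System}

Call $[qn,(q+1)n)$ \emph{round} $q$, for $q=0,\dots,n-1$. The comparison system consists of the source and the wide layers, with the same forward epochs and no hub links. At the start of round $q$, all heights below $qm$ are raised to $qm$. During that round, the \emph{excess} of a node is its height minus $qm$.

\begin{lemma}\label{lem:layer}
Consider a wide layer of size $k$, and condition on the trajectories of the earlier layers. Let $1\ge\beta(1)\ge\beta(2)\ge\dots>0$ and $\Pi(j)=\beta(1)\cdots\beta(j)$, with $\Pi(m)\le1/6$. Suppose that, for each $j$ with $\beta(j)<1$, the fraction of the preceding layer with excess at least $j$ never exceeds $k\beta(j)/n$. Then the nodes of the layer evolve independently, and each ends any given round with excess at least $j$ with probability at most $6\Pi(j)$.
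\end{lemma}

\begin{proof}
Independence holds because different nodes use different links. Let $\eta$ be the excess of one node, and put $F(j)=1/\Pi(j)$, with $F(0)=1$. If $\beta(j)=1$, a jump from $j-1$ to $j$ does not change $F(\eta)$. Otherwise this jump has rate at most $\beta(j)/n$ and multiplies $F(\eta)$ by $1/\beta(j)$. So $F(\eta)$ has drift at most $F(\eta)/n$, and its mean grows by a factor of at most $e$ in a round.

Between rounds, $\eta$ becomes $(\eta-m)^+$. Since $\beta$ is non-increasing, $F((\eta-m)^+)\le1+\Pi(m)F(\eta)$. By induction, $\E F(\eta)\le2$ at the start of every round and $\E F(\eta)\le6$ at its end. Apply Markov's inequality.
\end{proof}

Excesses do not decrease within a round, and every wide layer has at least $n/\log^2n$ nodes. So if $6\Pi(j)\le a/2$ with $a\ge n^{-1/4}$, Hoeffding's inequality shows that the fraction of the layer with excess at least $j$ never exceeds $a$, except with probability $n\exp(-\sqrt n/(2\log^2n))$. We apply this to the $O(\log n)$ wide layers in turn.

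\emph{Entrance layer.} Take $\beta\equiv e^{-y_1}/12$. The fraction with excess at least $1$ never exceeds $e^{-y_1}$.

\emph{Stage $p$.} Write $y=y_p$. Suppose that in the layer preceding the stage, numbered $0$, the fraction with excess at least $p$ never exceeds $e^{-y}$. We claim that in layer $i\le R_p$, the fractions with excess at least $p$ and at least $p+1$ never exceed
\[
a_i=y^{3i}e^{-y}\quad\text{and}\quad b_i=e^{-y-iy/4},
\]
respectively. For large $Y$ we have $e^{-y/2}\ge a_i\ge b_i\ge e^{-2y_{p+1}}\ge n^{-1/4}$. For layer $i\ge1$, take $\beta(j)=1$ for $j<p$, $\beta(p)=y^2a_{i-1}$, and $\beta(j)=y^2b_{i-1}$ for $j>p$. For large $Y$,
\[
6\Pi(p)=6y^2a_{i-1}\le a_i/2,\qquad 6\Pi(p+1)\le6y^4e^{-y/2}b_{i-1}\le b_i/2.
\]
This proves the claim by induction. Since $b_{R_p}\le e^{-y_{p+1}}$, the hypothesis for the next stage holds.

\emph{Exit layer.} Take $\beta(j)=1$ for $j<P$ and $\beta(j)=e^{-y_P}=n^{-1/8}$ for $j\ge P$. Then $\Pi(m)\le n^{-5}$, and we take a union bound over nodes and rounds.

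We conclude that the following all hold with probability $1-O(n^{-3})$.
\begin{enumerate}
\item[(a)] No exit node ever has excess $m$ or more.
\item[(b)] All nodes of the wide layers end the last round with excess less than $n$.
\item[(c)] No round contains an increasing sequence of epochs on all the successive links of the path.
\end{enumerate}
For (b), note that $\beta(j)\le1/6$ for $j\ge m$ in every layer. For (c), the failure probability in one round is at most the probability that a Poisson variable of mean $n$ is at least $2n$.

\subsubsection{Return to the Height Process}

Assume (a)--(c). We claim that, at time $qn$, all path nodes have height at most $qm$, and the comparison system dominates the heights in the wide layers. This is clear for $q=0$. Suppose that it holds for some $q$.

Until the hub exceeds $qm$, its links cannot lift any node above $qm$. A height above $qm$ can therefore reach the hub only by traversing the whole path, which (c) excludes during round $q$. So the domination persists throughout the round. By (a), the exit nodes stay below $(q+1)m$, and hence so do the path nodes. This proves the claim.

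By (b), $\bar h(n^2)\le(m+1)n$ on our event. In any case $\bar h(n^2)$ is at most the number of epochs on the links leaving the source, which is Poisson with mean $n^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(\sqrt n)$ to $\E\bar h(n^2)$. This proves \eqref{eq:goal} and Theorem~\ref{th:single}(ii).

\subsection{Stability of Work-Conserving Disciplines}

We prove Theorem~\ref{th:single}(i). Rescale time so that the minimum cut separating $s$ from another node is $1$. Then $\rho=\Lambda$.

\subsubsection{Proof Highlights}

We show that about $\log\log\log n$ packets reach any given node $z$ in time $O(n)$. To show that one packet arrives, we trace a random route from $z$ to the source, backwards in time, while ignoring half of the epochs. Suppose that this succeeds with probability $x$.

The next packet can imitate the route, except at those epochs at which the previous packet first entered a node. A successful route must use every such epoch that it meets, and each is ignored with probability $1/2$. So it typically meets only $O(\log(1/x))$ of them. Replacing one by a slightly later epoch costs a factor $x^{O(1)}$. Thus $\log(1/x)$ is roughly squared with each packet, and we can afford an order of $\log\log\log n$ squarings.

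\subsubsection{Probes}

Let $T_j(v)$ be the time at which $h_v$ reaches $j$, with $T_0\equiv0$ and $T_j(s)=0$. The law of $h$ is unchanged if a node of height $j-1$ uses the $j$-th of a sequence of independent families of link epochs. So $(T_j)_{j\ge0}$ is a Markov chain. Its step $T\mapsto T'$ uses fresh epochs: $T'(s)=0$ and, for $v\ne s$,
\begin{equation}\label{eq:step}
T'(v)=\min\{\tau:\ \tau\text{ is an epoch of some link }(u,v),\ \tau>T(v),\ \tau>T'(u)\}.
\end{equation}
Fix a node $z\ne s$.

\begin{definition}
A \emph{probe of duration $t$} is a rule that moves a particle, starting from $z$, during its \emph{own time} $\sigma\in[0,t]$. While the particle is at $v$, \emph{offers} to move to $u$ arrive as independent Poisson processes of rates $c_{uv}/2$. Using its past and private randomness, the probe accepts or declines each offer. It stops on reaching $s$ or at own time $t$, and it may quit earlier.

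The probe \emph{clears} $T:V\to[0,\infty)$ if it reaches $s$ and each of its moves out of a node $v$ is made at an own time $\sigma<t-T(v)$.

We call $T$ \emph{$(t,x,\varepsilon)$-good} if some probe of duration $t$ clears $T$ with probability at least $x$, and spends an expected time of at most $\varepsilon$ at each node before it stops.
\end{definition}

The probe may depend on $T$. Note that if $T$ is $(t,x,\varepsilon)$-good with $x>0$, then $T(z)<t$. The next lemma holds for any capacities under which all nodes are reachable from $s$. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:probe}
Let $t\le5$, $0<x\le10^{-3}$ and $0<\varepsilon\le x^{12}$. If $T$ is $(t,x,\varepsilon)$-good, then with probability at least $1-64x$ the function $T'$ in \eqref{eq:step} is
\[
\big(t+3x,\ \exp(-13\log^2(1/x)),\ \varepsilon^{1/5}\big)\text{-good}.
\]
\end{lemma}

\begin{proposition}\label{prop:one}
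Suppose that a network has $k$ nodes besides $s$, and that $c(S,V\setminus S)\ge1$ whenever $s\in S\subsetneq V$. If
\begin{equation}\label{eq:mk}
5^m\,90^{2^m}\le\log(k/2),
\end{equation}
then $\pr\{h_z(5k)\ge m\}\ge1/2$ for every $z\ne s$.
\end{proposition}

\begin{proof}
Measure time in units of $k$, so that the cuts have capacity at least $k$. By the max-flow min-cut theorem, there is an acyclic flow $f\le c$ of value $k$ from $s$ to $z$. Let $\phi_v$ be the flow into $v$.

Consider the probe that accepts an offer to move from $v$ to $u$ with probability $f_{uv}/c_{uv}$. Without a time limit, it visits $v\ne s$ with probability $\phi_v/k$, and then stays there for a mean time $2/\phi_v$. Its expected time at each node is at most $2/k$, and its expected time to reach $s$ is at most $2$. By Markov's inequality, $T_0$ is $(4,10^{-3},2/k)$-good.

Starting from these values, define $(t_j,x_j,\varepsilon_j)$ by the recursion in Lemma~\ref{lem:probe}. Then
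\[
13\log(1/x_j)=(13\log1000)^{2^j}\le90^{2^j},\qquad\log(1/\varepsilon_j)=5^{-j}\log(k/2).
\]
So \eqref{eq:mk} gives $\varepsilon_j\le x_j^{12}$ for $j\le m$. Also $\sum_jx_j\le2\cdot10^{-3}$, and hence $t_j<5$. Applying the lemma $m$ times, we find that $T_m$ is $(t_m,x_m,\varepsilon_m)$-good with probability at least $1-64\sum_jx_j>1/2$. On that event $T_m(z)<5$.
\end{proof}

\subsubsection{From One Node to All Nodes}

Let $m=\lfloor\log\log\log n\rfloor$. The logarithm of the left side of \eqref{eq:mk} is $O((\log\log n)^{\log2})$. So for large $n$, condition \eqref{eq:mk} holds for all $k\ge n/m$. Call a node \emph{unfinished} if its height is below $m$.

While there are $k\ge n/m$ unfinished nodes, run a phase of length $5k$. To bound the progress in the phase, merge all finished nodes into the source and reset the other heights to zero. By monotonicity, this can only decrease the values $\min\{h_v,m\}$. The merged network satisfies the assumptions of Proposition~\ref{prop:one}. So at least $k/2$ nodes finish during the phase, in expectation. At most $n$ nodes finish in all, and hence the expected total length of the phases is at most $10n$.

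After the last phase, $\sum_v(m-h_v)^+<n$. While this sum is positive, it decreases at rate at least $1$, because the links entering the set of lowest nodes have total capacity at least $1$. Therefore $\E\tau_m\le11n$. Lemma~\ref{lem:height}(i) completes the proof of Theorem~\ref{th:single}(i).

\section{Oldest-Useful Stability in a General Network}\label{sec:general}

\begin{theorem}\label{th:general}
Any network with arbitrary arrival rates is stable under OU if $\rho<1/(4N)$.
\end{theorem}

\begin{proof}
Put $\pi_u=\lambda_u/\Lambda$ and rescale time so that $\Lambda=\rho$. Then $c(S,V\setminus S)\ge\pi(S)$ for all $S\subsetneq V$. Consider a packet that is alone in the network and whose source has distribution $\pi$. Let $\theta_z$ be the time it takes to reach $z$.

For fixed $z$, the max-flow min-cut theorem gives an acyclic flow $f\le c$ with sink $z$ and supply $\pi_u$ at each $u\ne z$. Thin the epochs to rates $f_{uv}$, and follow the remaining epochs from the packet's source. This walk visits $v\ne z$ with probability equal to the flow $\phi_v$ out of $v$, and then stays there for a mean time $1/\phi_v$. Hence $\E\theta_z\le N-1$.

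The set of nodes that have the packet attains $\pi$-mass at least $1/2$ by time $2\sum_z\pi_z\theta_z$. From then on it gains nodes at rate at least $1/2$. Thus $\E\max_z\theta_z\le4(N-1)$.

Now feed the arrivals to an auxiliary first-come-first-served queue. The service time of a packet is the time that a lone packet with the same source would need to reach all nodes, using the actual epochs after the service begins. This is an M/G/1 queue with utilization at most $4N\rho<1$.

Under OU, the oldest packet in the network is sent at every epoch at which it is useful. By induction, each packet leaves the network no later than it leaves the queue. So the network is empty whenever the queue is, and it is stable.
\end{proof}

\section{Conclusions}\label{sec:concl}

The load that OU is guaranteed to sustain is $\Theta(1/\sqrt N)$ in bidirectional networks and $\Theta(\log\log\log N/N)$ in single-source networks. RU sustains every load below $1$ in both classes. The choice among useful packets can thus change the throughput by a factor that is nearly linear in the network size.

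Theorem~\ref{th:single} is asymptotic, and the constants $N_0$ and $C$ given by our proof are very large. For directed networks with several sources, the exact order between $1/N$ and $\log\log\log N/N$ remains open.

\appendix
\section{Proof of Lemma~\ref{lem:probe}}\label{app}

Fix $T$ and a probe showing that $T$ is $(t,x,\varepsilon)$-good. Put
\[
M=\lfloor\varepsilon^{-1/4}\rfloor\ge\tfrac12x^{-3},\qquad B=\lceil2\log_2(1/x)\rceil.
\]
Extend the epochs used in \eqref{eq:step} to all real times, and give them independent uniform marks. The epoch attaining the minimum in \eqref{eq:step} is the \emph{first epoch} of $v$. Put
\[
r_v=\sum_{u:\,T'(u)<T'(v)}c_{uv},
\]
and call the first epoch of $v$ \emph{weak} if $r_v<x^2$.

We run $M$ copies of the probe on these epochs. We show that many of them succeed while using only a few first epochs, none of them weak. We then turn a random copy into a probe for $T'$.

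\subsection{Running Independent Copies}

Scan real time downwards from $t+2x$. A \emph{common clock} starts at $0$ and advances during the scan. Copy $i$ is launched when this clock reads $U_i$, where the $U_i$ are independent and uniform on $[0,x]$. From then on, its own time advances with the common clock.

The clock has speed $1/M$ while some two running copies are at the same node, and speed $1$ otherwise. Using its mark, an epoch of $(u,v)$ is offered to at most one of the running copies at $v$. Each of them receives it with probability equal to half the current speed.

Measured on the common clock, every running copy receives offers with intensities $c_{uv}/2$, and no two offers are simultaneous. Stochastic intensities determine the law of a multivariate point process (see \cite{Br}). So the copies, each in its own time, are independent runs of the probe, and they are independent of the $U_i$.

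Let $Q$ be the amount of common-clock time during which the speed is $1/M$. Averaging over $U_i$ shows that copy $i$ is running at a given node at a given clock reading with probability at most $\varepsilon/x$. Each other copy runs for a time of at most $t$. Hence $\E Q\le M^2\varepsilon t/(2x)$, and
\begin{equation}\label{eq:coll}
\pr\{MQ>x\}\le\frac{5\varepsilon^{1/4}}{2x^2}\le3x.
\end{equation}
By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\pr\{\text{fewer than }Mx/2\text{ copies clear }T\}\le\frac4{Mx}\le x.
\end{equation}

Suppose that $MQ\le x$ and that a copy clears $T$. A move out of $v$ at own time $\sigma$ then takes place at a real time of at least $(t+2x)-(\sigma+2x)>T(v)$. Reading its route forwards from $s$ and using \eqref{eq:step}, we obtain by induction that
\begin{equation}\label{eq:after}
\text{each of its moves out of a node $v$ takes place at a real time of at least $T'(v)$.}
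\end{equation}
Say that a copy \emph{meets} the first epoch of $v$ if it is running at $v$ when the scan reaches $T'(v)$. By \eqref{eq:after}, our copy must be offered, and must accept, every first epoch that it meets.

\subsection{Counting First Epochs}

Call a copy \emph{bad} in either of two cases:
\begin{enumerate}
\item[(a)] it meets at least $B$ first epochs and is offered each of the first $B$ that it meets;
\item[(b)] it meets a weak first epoch.
\end{enumerate}

For (a), condition on everything except the marks. This determines all first epochs. Reveal the marks in the order of the scan. At each meeting, the conditional probability of an offer is at most $1/2$. So (a) has probability at most $2^{-B}\le x^2$.

For (b), put $S(\tau)=\{u:T'(u)<\tau\}$. Let $W(\tau)$ be the position of the copy, if it is running, when the scan reaches $\tau$. Case (b) requires an epoch at some time $\tau\in(0,t+2x)$ on a link from $S(\tau)$ to $W(\tau)$, with $c(S(\tau),\{W(\tau)\})<x^2$.

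The set $S(\tau)$ depends only on epochs before $\tau$, and $W(\tau)$ depends on the epochs only through those after $\tau$. Neither changes when an epoch is inserted at $\tau$. By the Mecke formula \cite[Theorem 4.1]{LP}, the expected number of such epochs is
\[
\int_0^{t+2x}\E\Big[c(S(\tau),\{W(\tau)\})\,\mathbf 1\{c(S(\tau),\{W(\tau)\})<x^2\}\Big]\,d\tau\le6x^2,
\]
where the expression in brackets is zero if the copy is not running.

So each copy is bad with probability at most $7x^2$. By Markov's inequality, more than $Mx/4$ copies are bad with probability at most $28x$.

Let $\mathcal G$ be the event that $MQ\le x$ and that at least $Mx/4$ copies clear $T$ and are not bad. With \eqref{eq:coll} and \eqref{eq:cheb}, we get $\pr(\mathcal G)\ge1-32x$. Hence, with probability at least $1-64x$,
\begin{equation}\label{eq:cond}
\pr(\mathcal G\mid T')\ge1/2.
\end{equation}
It remains to construct the required probe for each $T'$ satisfying \eqref{eq:cond}.

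\subsection{The New Probe}

A function $T'$ solves \eqref{eq:step} exactly when two conditions hold. First, each $v\ne s$ has an incoming epoch at time $T'(v)$ whose tail $u$ satisfies $T'(u)<T'(v)$. Second, no link $(u,v)$ has an epoch in the interval $(\max\{T(v),T'(u)\},T'(v))$. Therefore, conditionally on $T'$:
\begin{itemize}
\item the first epoch of $v$ has tail $u$ with probability $c_{uv}/r_v$, for each $u$ with $T'(u)<T'(v)$;
\item the other epochs of $(u,v)$ form a Poisson process of rate $c_{uv}$ outside the above interval;
\item the marks, the $U_i$ and the private randomness of the copies keep their original laws.
\end{itemize}
All these objects are conditionally independent. In particular, a copy that is at $v$ at a real time greater than $T'(v)$ still receives offers at rates $c_{uv}/2$ in its own time.

The new probe has duration $t+3x$. It picks $I\in\{1,\dots,M\}$ uniformly and simulates the whole scan under this conditional law. Its own time starts when copy $I$ is launched, and its particle follows that copy. It supplies copy $I$ with offers as follows, and generates everything else privately.
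\begin{enumerate}
\item While copy $I$ is at $v$ at a real time greater than $T'(v)$, the own times of the probe and of the copy advance together, and the probe passes its offers to the copy.
\item When the mark of the first epoch of $v$ assigns that epoch to copy $I$, the simulation \emph{pauses}. The probe waits at $v$ for an offer to move to some $u$ with $T'(u)<T'(v)$. It takes this $u$ as the tail of the first epoch, passes the offer to copy $I$, and resumes the simulation.
\item The probe stops when copy $I$ stops. It quits if the scan passes below $T'(v)$ while copy $I$ is at $v$, or if the copy arrives or starts at $v$ at a real time below $T'(v)$.
\end{enumerate}

In item 2, the tail has the required distribution $c_{uv}/r_v$. The pause is exponential with rate $r_v/2$ and is independent of the tail. So the simulated system, continued after the probe stops, has the correct conditional law and is independent of $I$. Given this system and $I$, the pause lengths, before truncation at the probe's duration, are independent exponentials.

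\emph{Success probability.} By \eqref{eq:cond}, with probability at least $x/8$ the event $\mathcal G$ holds and copy $I$ clears $T$ and is not bad. By \eqref{eq:after}, the quitting rule is then never triggered. There are fewer than $B$ pauses, each with rate at least $x^2/2$. They are all shorter than $x/B$ with conditional probability at least
\[
\big(1-e^{-x^3/(2B)}\big)^B\ge\big(x^3/(4B)\big)^B\ge x^{4B}.
\]
Suppose that this happens, and that copy $I$ leaves $v$ at real time $\tau\ge T'(v)$. Its own time is then at most $t+2x-\tau$. The new probe makes the same move at an own time less than $t+3x-T'(v)$, so it clears $T'$. For $x\le10^{-3}$ we have $4B+2\le13\log(1/x)$. The success probability is therefore at least
\[
x^{4B+2}\ge\exp(-13\log^2(1/x)).
\]

\emph{Time spent at a node.} The new probe runs only while the simulated real time lies in $[0,t+2x]$. At speed $1$, at most one running copy is at $v$. At speed $1/M$, at most $M$ are. So the own times that all the copies spend at $v$ during this part of the scan add up to at most $t+2x\le6$. Averaging over $I$, the probe's expected time at $v$ outside pauses is at most $6/M$.

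The first epoch of $v$ is offered to at most one copy. So a pause at $v$ has probability at most $1/M$, and it lasts at most $t+3x\le6$. The total expected time at $v$ is thus at most
\[
12/M\le24\varepsilon^{1/4}\le\varepsilon^{1/5},
\]
where the last step uses $\varepsilon\le10^{-36}$. This completes the proof. \qed

\end{document}
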